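# Repeated Permutations Restore the GLS Rate in Doubly-Unlinked Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression errors come from a densely sampled random field, generalized least squares (GLS) can converge faster than root-$n$, because errors at neighbouring sites nearly cancel. We ask how much of this gain survives in doubly-unlinked regression, where the sites are hidden by one unknown permutation repeated in each of $B$ blocks. For a Matérn field of smoothness $\nu<1$ on $\mathbb R^d$, with or without a nugget, we determine the minimax rate for the slope up to constants, provided the covariate link is known or the slope exceeds an explicit level. The rate changes at $B=d/\nu-2$ and at $B=d/\nu$. Below the first value, ordinary least squares is rate-optimal. Above the second, the full linked-data rate is attained. Between them the exponent is intermediate, and each boundary carries an exact logarithmic factor. An estimator that never tries to recover the sites is optimal throughout. The gain persists in regimes where only a vanishing fraction of the sites can be identified.

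## 1 Introduction

In unlinked regression, the correspondence between parts of a data set has been lost or deliberately masked. Burman, Choudhury and Dey (2026) introduced a version for dependent data,

$$
Y=\Pi_X X\beta+\Pi_S W+\epsilon, \tag{1}
$$

in which $\Pi_X$ separates the responses from their covariates and $\Pi_S$ separates them from the sites of a latent Gaussian process $W$. The $n=KB$ observations form $B$ blocks of size $K$, and the same two $K\times K$ permutations act in every block. Their theory keeps $K$ fixed and is aimed at well-conditioned covariances. There, ordinary least squares (OLS) and GLS have the same rate, so the sites are worth only a constant factor.

Under dense sampling the sites can be worth a power of $n$. This raises a question about $\Pi_S$: how much of the advantage of GLS is lost with it, and does repeating the permutation matter?

The repetition turns out to be decisive. The $B$ responses that carry the same label share a within-block position, so together they form a point of $\mathbb R^B$. At the true slope, the residuals are an unlabelled cloud along the range of a $B$-dimensional Gaussian field. A wrong slope blurs the cloud. If the range is a thin fractal, a very small blur is visible. If the range fills space, the blur can be seen only through the roughness of the occupation density.

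Earlier theory of shuffled regression concerns the covariate link under independent errors (Pananjady, Wainwright and Courtade, 2018; Gong, Wu and Xu, 2026). Work on slopes under infill sampling uses known sites (Bolin and Wallin, 2024; Datta and Stein, 2025). The error bound in Theorem 2 of Burman et al. is at least of order $(\lambda_{\max}/n)^{1/2}$, where $\lambda_{\max}$ is the top eigenvalue of the error covariance, and so does not tend to zero in our setting. In probability, Warren and Yor (1998) and Pemantle, Peres, Pitman and Yor (2001) study what an occupation measure reveals about a Brownian path. The closest technical work is on permutation mixtures of independent variables (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025). To our knowledge, the dependence of the rate on the number of blocks sharing a permutation has not been studied.

We give three results. First, we prove a lower bound for every $d$, $\nu<1$, $B$ and nugget level, by bounding the Fisher information of the unlabelled cloud. Second, we attain this bound, including its logarithms, with an estimator that involves no quadratic assignment problem. Third, we show that these rates are compatible with almost all sites remaining unidentified.

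Section 2 sets up the model, Section 3 states the results, and Section 4 describes the estimator. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background and Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi_u$ for the $\mathcal N(0,uI_B)$ density. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $\nu$, $B$, the range parameter and the positions of the blocks. They never depend on $K$, $\tau$, $\beta$ or the permutations.

**Formal Problem Setup.** Fix $B$ pairwise disjoint cubes $o_j+[0,1]^d$. Block $j$ is sampled at $o_j+T$, where $T=\{1/m,\dots,1\}^d$, $m\ge3$ and $K=m^d$. Since $B$ is fixed, $n\asymp K$.

**Assumption 1 (Data generation).** The following three objects are independent.

- The covariates are iid $\mathcal N(0,1)$.
- $W$ is a centred Matérn field on $\mathbb R^d$ with smoothness $\nu\in(0,1)$ and range $\ell_0$, so its covariance function is
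$$
k(t)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|t|^2/(4\ell_0^2y)}\,y^{\nu-1}e^{-y}\,dy. \tag{2}
$$
- The errors $\epsilon$ are iid $\mathcal N(0,\tau^2)$, where $\tau\in[0,1]$ may vary with $K$.

As in the theory of Burman et al., the covariance parameters are known.

**Block Permutation Structure.** Let $\Pi_X$ and $\Pi_S$ repeat permutations $\pi_X$ and $\pi_S$ of $T$ in every block, and put $\mathbf W(t)=(W(o_j+t))_{j\le B}$. Since the errors are exchangeable, (1) can be written as

$$
y_i=\beta x_{\pi_X(i)}+z_{\pi_S(i)},\qquad z_t=\mathbf W(t)+\epsilon_t,\qquad i,t\in T, \tag{3}
$$

where $x_t,y_t,z_t,\epsilon_t\in\mathbb R^B$. We observe $(x_t)$ and $(y_i)$.

## 3 Theoretical Guarantees

**Dimension and Resolution.** Define

$$
D=d/\nu>1,\qquad h=\max\{\tau,m^{-\nu}\}.
$$

Here $D$ is the dimension of a block in the metric $|s-t|^\nu$, and $h$ is the typical difference between errors at neighbouring sites. Note that $Kh^D\ge1$.

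With $\pi_X$ known, OLS has error of order $K^{-1/2}$. With both permutations known, the optimal order is $hK^{-1/2}$, which we call the GLS rate. It is attained by differencing disjoint pairs of neighbours, and the proof of Theorem 1 for $B>D$ shows that it cannot be improved.

The rate in the unlinked problem is $r(h)$, where

$$
r(\eta)^2=\frac1K\,\frac{g_B(\eta)}{g_{B+2}(\eta)},\qquad g_p(\eta)=\int_\eta^2x^{D-p-1}\,dx. \tag{4}
$$

Explicitly,

$$
K\,r(h)^2\asymp
\begin{cases}
1, & B<D-2,\\
1/\log(2/h), & B=D-2,\\
h^{B+2-D}, & D-2<B<D,\\
h^2\log(2/h), & B=D,\\
h^2, & B>D.
\end{cases}
$$

**Rates for Recovery.** Both bounds below hold for all $m\ge3$ and $\tau\in[0,1]$.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Suppose $\pi_X$ is known. For every estimator $\hat\beta$ and every interval of length $r(h)$, there are a slope $\beta$ in that interval and a permutation $\pi_S$ such that*

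$$
\mathbb P\big(|\hat\beta-\beta|>c_\alpha r(h)\big)\ge1-\alpha .
$$

For the upper bound, let

$$
\beta_*=\sqrt{\log K}\,\min\big\{K^{2/B},\;hK^{4/(B-1)}\big\},
$$

where the second entry is omitted if $B=1$.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are a constant $C_\alpha$ and an estimator $\hat\beta$ such that, for all $\pi_X$, all $\pi_S$ and all $|\beta|\ge C_\alpha\beta_*$,*

$$
\mathbb P\big(|\hat\beta-\beta|\le C_\alpha r(h)\big)\ge1-\alpha .
$$

*If $\pi_X$ is known, the same bound is attainable for all $\beta\in\mathbb R$.*

The proofs are in Sections S1.2 and S1.3. If there is no nugget and $B>4D+1$, then $\beta_*\to0$. A bounded number of blocks then yields the GLS rate for every fixed $\beta\ne0$, with both links lost.

For the exponential kernel ($\nu=1/2$) without a nugget, the optimal errors are as follows.

| | $B=1$ | $B=2$ | $B=3$ | $B=4$ | $B\ge5$ | Linked |
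|---|---|---|---|---|---|---|
| $d=1$ | $n^{-3/4}$ | $n^{-1}\sqrt{\log n}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $d=2$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ | $n^{-5/8}$ | $n^{-3/4}\sqrt{\log n}$ | $n^{-3/4}$ | $n^{-3/4}$ |

On the line, unlinking multiplies the squared error by a factor of order $\sum_{j\le K}j^{-B/2}$. This is the order of the expected number of returns of a $K$-step random walk on $\mathbb Z^B$, so the GLS rate survives exactly when that walk is transient. In the plane, this is the kernel simulated by Burman et al., and the first five values of $B$ give all five regimes.

**Recovery of the Sites.** Fast estimation of $\beta$ does not require recovering $\pi_S$.

**Theorem 3.** *Let $\pi_S$ be uniformly random and suppose $Kh^B\to\infty$. For every estimator $\hat\pi$, even one that knows $\beta$ and $\pi_X$, the fraction of labels $i$ with $\hat\pi(i)=\pi_S(i)$ tends to zero in probability.*

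The proof is in Section S1.4. The hypothesis holds whenever $B<D$ and $K\to\infty$. It also holds when $B>D$ and $K^{-1/B}\ll\tau\ll1$. In that case the full GLS rate is attained, and is faster than root-$n$, although almost no site can be named.

## 4 Estimation by Concentrating the Residuals

Once the covariates have been realigned, we measure the concentration of the residual cloud by

$$
Q_\eta(b)=\sum_{\{i,i'\}}\phi_{\eta^2}\big((y_i-bx_i)-(y_{i'}-bx_{i'})\big),
$$

where the sum is over pairs of distinct labels. This is the minimum error entropy criterion of Erdogmus and Principe (2002), analysed for independent data by Hu, Fan, Wu and Zhou (2013). We apply it to the $B$-dimensional residuals, with a bandwidth that decreases to $h$. The small constant $\kappa$ below comes from Proposition 3, and $h_\alpha>0$ comes from Section S1.3.

**Algorithm 1.**

1. If $\pi_X$ is unknown, estimate it as in Proposition 4 and realign the covariates.
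2. Compute the OLS estimate $\hat\beta_0$. If $B<D-2$ or $h>h_\alpha$, return it.
3. For $j=1,2,3$, put $\eta_j=\max\{h,K^{-j/(3D)}\}$ and let $\hat\beta_j$ maximize $Q_{\eta_j}(b)$ over $|b-\hat\beta_{j-1}|\le\kappa\eta_j/2$. Return $\hat\beta_3$.

Step 1 takes $O(K^4)$ operations. Step 3 consists of three scalar maximizations, each of which is concave with high probability.

## 5 Discussion

Repeating a permutation changes what can be learned from masked data. Suppose instead that $\pi_X$ is known and each block has its own site permutation. Then Theorems 1 and 2 hold with $B$ replaced by $1$ in (4): the Fisher informations in Section S1.2 add over blocks, and the estimator can use a single block. For the planar exponential field, sharing one permutation among five blocks therefore improves the error from $n^{-1/2}$ to $n^{-3/4}$.

The results have limitations. The level $\beta_*$ is sufficient but is not claimed to be sharp, and we do not determine the rate below it when $\pi_X$ is unknown. Theorem 3 concerns exact sites and does not rule out approximate localization. Finally, our blocks are separated copies of one grid. Touching blocks, designs that vary between blocks, and fields with $\nu\ge1$ are not covered.

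# SUPPLEMENTARY MATERIAL

## S1 Proofs

Let $\mathbb P_0$ be the law under which the coordinates of $\mathbf W$ are independent copies of $W$, defined on all of $\mathbb R^d$. By Lemma S1, an event of small $\mathbb P_0$-probability has small $\mathbb P$-probability, uniformly in $m$ and $\tau$. It is therefore enough to prove the three theorems under $\mathbb P_0$, and we work under $\mathbb P_0$ everywhere except in that lemma.

For a positive function $f$, put $J(f)=\int|\nabla f|^2/f$. This functional is convex. For random points $Z=(z_t)_{t\in T}$, let $\mathcal J(Z)$ be $J$ of their joint density when they are listed in uniformly random order.

### S1.1 Propositions used in Theorems

The first proposition compares a permutation mixture with its mean intensity $\lambda$. For unit noise, $\mathcal J(Z)-J(\lambda)$ is the gap between the separable and permutation-invariant oracles of compound decision theory. For scalar means in an interval, Liang and Han (2025) obtain a bound of order its length times $\log^{3/2}K$. We need a bound in every dimension without that factor, and can afford a constant in front of $J(\lambda)$. The mixture decomposition in the proof is adapted from Feldman, McMillan and Talwar (2021).

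**Proposition 1.** *Let $z_t\sim\mathcal N(\mu_t,\sigma^2I_B)$ be independent, and let $\lambda=\sum_t\phi_{\sigma^2}(\cdot-\mu_t)$. Then*

$$
\mathcal J(Z)\lesssim J(\lambda)+\sigma^{-B-2}\int\min\Big\{1,\sum_te^{-|z-\mu_t|^2/(4\sigma^2)}\Big\}\,dz .
$$

*Proof.* By scaling, take $\sigma=1$. Put $p_t=\phi_1(\cdot-\mu_t)$ and $\tilde\lambda=\lambda*\phi_1=\sum_t\phi_2(\cdot-\mu_t)$. Let $q_t$ be the density of $(z_s)_{s\ne t}$ in random order. The shuffled density is symmetric and equals $K^{-1}\sum_tp_t\otimes q_t$. Hence

$$
\mathcal J(Z)=\int j(z)\,dz,\qquad j(z)=\int\frac{|\sum_t\nabla p_t(z)\,q_t|^2}{\sum_tp_t(z)\,q_t}.
$$

Fix $z$, and set

$$
v_t=\mu_t-z,\qquad a_t=2^{-B}e^{-2|v_t|^2/3},\qquad \psi=\phi_{1/4}(\cdot-z).
$$

Completing the square gives $p_t\ge a_t\psi$ everywhere, so $p_t=a_t\psi+(1-a_t)p_t^\circ$ for a density $p_t^\circ$. Also

$$
\sum_t(1+|v_t|^2)\frac{p_t(z)^2}{a_t}+\sum_t|v_t|^2p_t(z)\lesssim\tilde\lambda(z). \tag{S1}
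$$

Let the random set $A$ contain each $t$ independently with probability $a_t$. For $A\neq\emptyset$, let $q^A$ be the density, in random order, of $|A|-1$ draws from $\psi$ together with one draw from each $p_s^\circ$, $s\notin A$. Then

$$
q_t=\mathbb E\big[q^A\,\mathbf 1_{t\in A}/a_t\big]. \tag{S2}
$$

Put $U=\sum_{t\in A}v_tp_t(z)/a_t$ and $V=\sum_{t\in A}p_t(z)/a_t$. By (S2) and Cauchy–Schwarz, with $0/0=0$,

$$
j(z)=\int\frac{|\mathbb E[Uq^A]|^2}{\mathbb E[Vq^A]}\le\mathbb E\frac{|U|^2}V,
\qquad
\frac{|U|^2}V\le\sum_{t\in A}\frac{|v_t|^2p_t(z)}{a_t}. \tag{S3}
$$

In particular, $j\lesssim\tilde\lambda$.

We have $\mathbb EU=\nabla\lambda$ and $\mathbb EV=\lambda$, and by (S1) both variances are $\lesssim\tilde\lambda$. Since $V$ increases with $A$, Chebyshev's inequality gives

$$
\mathbb P(V<\lambda/2\mid t\in A)\le\mathbb P(V<\lambda/2)\lesssim\tilde\lambda/\lambda^2 .
$$

Split the expectation in (S3) at $V=\lambda/2$, and use the second inequality of (S3) on $\{V<\lambda/2\}$. This gives

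$$
j\lesssim|\nabla\lambda|^2/\lambda+\tilde\lambda/\lambda+\tilde\lambda^2/\lambda^2 .
$$

Where $\tilde\lambda\le4\lambda$, the two bounds on $j$ yield $j\lesssim|\nabla\lambda|^2/\lambda+\min\{1,\tilde\lambda\}$. Elsewhere, $j\lesssim\tilde\lambda\le4(\tilde\lambda^{1/2}-\lambda^{1/2})^2$. Finally, for $\xi\sim\mathcal N(0,I_B)$, convexity gives

$$
\int(\tilde\lambda^{1/2}-\lambda^{1/2})^2
\le\mathbb E\int\big(\lambda^{1/2}(\cdot-\xi)-\lambda^{1/2}\big)^2
\le\mathbb E\int(\xi\cdot\nabla\lambda^{1/2})^2=\frac{J(\lambda)}4 .\qquad\square
$$

To bound $J(\lambda)$ for a Gaussian field, we reveal the field from coarse scales to fine ones, as in the Polchinski flow (see Bauerschmidt, Bodineau and Dagallier, 2024).

**Proposition 2.** *The errors $Z=(z_t)$ in (3) satisfy $\mathcal J(Z)\lesssim r(h)^{-2}$.*

*Proof.* Take $\sigma\asymp h$, $u_1=1+\tau^2$ and the correlation matrices $\Gamma_u$ from Lemma S2(b). Run $u$ downward from $u_1$ to $\sigma^2$. Let $M_u=(M_u(t))_{t\in T}$ be the continuous Gaussian martingale that starts at zero and whose $B$ independent coordinates have covariance $\int_u^{u_1}\Gamma_v\,dv$. Then $Z$ has the law of $M_{\sigma^2}$ plus iid $\mathcal N(0,\sigma^2I_B)$ noise.

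Conditioning on $M_{\sigma^2}$ and on the ordering gives $\mathcal J(Z)\le KB/\sigma^2$ by convexity. This settles the case $B>D$. From now on, $B\le D$.

**Step 1: Evolution of the information.** Put $\lambda_u(z)=\sum_t\phi_u(z-M_u(t))$. For fixed $z$, both $\lambda_u(z)$ and $\nabla\lambda_u(z)$ are martingales, because each $M_u(t)$ is a standard Brownian motion in the time $u_1-u$. Write

$$
v_t=\frac{M_u(t)-z}{\sqrt u},\qquad p_t=\phi_u(z-M_u(t)),\qquad w_t=\frac{p_t}{\lambda_u},\qquad\bar v=\sum_tw_tv_t .
$$

Differentiation gives

$$
d\nabla\lambda_u-\frac{\nabla\lambda_u}{\lambda_u}\,d\lambda_u=\sum_tH_t\,dM_u(t),\qquad
H_t=\frac{p_t}u\big(I-(v_t-\bar v)v_t^\top\big).
$$

The second differential of $(a,g)\mapsto|g|^2/a$ is $(2/a)|dg-(g/a)\,da|^2$. By Itô's formula, the nonnegative process $|\nabla\lambda_u|^2/\lambda_u$ therefore has drift

$$
\lambda_u^{-1}\sum_{s,t}\Gamma_u(s,t)\operatorname{tr}(H_sH_t^\top)\le\|\Gamma_u\|\,\lambda_u^{-1}\sum_t\|H_t\|_F^2 .
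$$

Let $\delta(z)=\min_t|z-M_u(t)|$. Then $p_t(1+|v_t|^2)\lesssim u^{-B/2}e^{-\delta^2/(4u)}$. Moreover $J(\lambda_{u_1})=KB/u_1$ and $\|\Gamma_u\|\lesssim Ku^{D/2}$. Localization, Fatou's lemma and integration in $z$ give

$$
\mathbb EJ(\lambda_{\sigma^2})\lesssim K+K\int_{\sigma^2}^{u_1}u^{(D-B)/2-2}\,\mathbb EG_u\,du, \tag{S4}
$$

where

$$
G_u=\int e^{-\delta^2/(4u)}\Big(1+\sum_tw_t|v_t-\bar v|^2\Big)dz .
$$

**Step 2: Reduction to a volume.** Fix $u$. The covariance of $M_u$ is dominated by that of $\mathbf W|_T$. We may therefore realize $\mathbf W|_T=M_u+M'$ with independent Gaussian summands. Each coordinate of $M'$ has variance at most $u$ and increment variance $\lesssim|s-t|^{2\nu}$. Its covering numbers at radius $x$ are thus $\lesssim x^{-D}$.

With $\Xi$ as in Lemma S3, define

$$
\ell=\max_t|M'(t)|+\Xi\sqrt{u\log(6/u)},\qquad\chi(z)=e^{-\delta(z)/\ell}.
$$

Then $\ell\ge\sqrt u$, and Lemma S5 gives $(\mathbb E\ell^q)^{1/q}\le C_q\sqrt{u\log(6/u)}$ for every $q\ge1$.

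The vector field $F(z)=\sqrt u\,\bar v$ satisfies

$$
\sum_tw_t|v_t-\bar v|^2=B+\operatorname{div}F .
$$

Two applications of Jensen's inequality give

$$
|F|^2\le u\sum_tw_t|v_t|^2\le2u\log\sum_tw_te^{|v_t|^2/2}=2u\log\frac K{\sum_te^{-|v_t|^2/2}} .
$$

Let $s$ attain the minimum defining $\delta(z)$. At least $cKu^D$ sites $t$ have $|t-s|\le u^{1/\nu}$, and each of them satisfies $|M_u(t)-z|\le\delta+2\ell$. Keeping only these sites in the last denominator gives $|F|\le\delta+C\ell$.

Now $e^{-\delta^2/(4u)}\le e\chi$ and $|\nabla\chi|\le\chi/\ell$. Integration by parts gives

$$
G_u\lesssim\int\chi\,(1+B+\operatorname{div}F)\lesssim\int\chi\,(1+\delta/\ell)\lesssim\operatorname{Vol}\{\delta\le\ell\}\le\mathcal V(2\ell), \tag{S5}
$$

with $\mathcal V$ as in Lemma S3. The third inequality uses the covering bound $\operatorname{Vol}\{\delta\le x\ell\}\lesssim x^B\operatorname{Vol}\{\delta\le\ell\}$ for $x\ge1$.

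Since $\mathcal V(x)\lesssim(\Xi+x)^B$, the variable $\mathcal V(2\ell)$ is bounded in $L^2$. When $B=D$, we split on the event $\{2\ell\le u^{1/4}\}$, whose complement has probability $\lesssim u$, and apply Lemma S3. For all $B\le D$ we obtain

$$
\mathbb E\mathcal V(2\ell)\lesssim1/g_B(\sqrt u). \tag{S6}
$$

**Step 3: Conclusion.** By (S4)–(S6),

$$
\mathbb EJ(\lambda_{\sigma^2})\lesssim K+K\int_\sigma^{\sqrt2}\frac{x^{D-B-3}}{g_B(x)}\,dx\lesssim\frac{Kg_{B+2}(h)}{g_B(h)} .
$$

Here we used $g_B\asymp1$ for $B<D$, and $g_B(x)=\log(2/x)$ for $B=D$.

Now apply Proposition 1 conditionally on $M_{\sigma^2}$. To bound its second term, take $u=\sigma^2$ in Step 2. Since $Kh^D\ge1$ and $\ell^2\ge\sigma^2\log(6/\sigma^2)$,

$$
\min\{1,Ke^{-\delta^2/(4\sigma^2)}\}\le Kh^D\min\big\{1,h^{-D}(\sigma^2/6)^{\delta^2/(4\ell^2)}\big\}\lesssim Kh^D\chi .
$$

By (S5) and (S6), that term has expectation $\lesssim Kh^{D-B-2}/g_B(h)\lesssim r(h)^{-2}$. Convexity of $J$ completes the proof. $\square$

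The next proposition drives the upper bound. Its variance calculation follows the approach used for self-intersection local times (see Hu and Nualart, 2005).

**Proposition 3.** *Suppose $B\ge D-2$. There are $\kappa>0$ and a function $\varepsilon(\eta)$ tending to $0$ as $\eta\to0$, neither depending on $m$ or $\tau$, with the following property. For $\eta\in[h,1]$ and $L\ge1$, with probability at least $1-CL^{-2}-\varepsilon(\eta)$, every $b$ with $|b-\beta|\le\kappa\eta$ and $Q_\eta(b)\ge Q_\eta(\beta)$ satisfies $|b-\beta|\le Lr(\eta)$. Moreover,*

$$
r(\eta)\lesssim\eta K^{-1/(2D)}. \tag{S7}
$$

*Proof.* Put $p=B+2$. We have $g_p(\eta)\gtrsim\eta^{D-p}$ and $\eta^Bg_B(\eta)\le\eta\int_0^2x^{D-2}dx$. Hence $r(\eta)^2/\eta^2\lesssim\eta^{1-D}/K\le K^{-1/D}$, which is (S7).

Define $\varrho(s,t)=\max\{\eta,|s-t|^\nu\}$. It satisfies the triangle inequality. For $\eta\le x\le C$, the number of sites $t$ with $\varrho(s,t)\le x$ is $\asymp Kx^D$. Therefore, for each fixed $q>0$,

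$$
\sum_t\varrho(s,t)^{-q}\asymp\sum_{t\ne s}\varrho(s,t)^{-q}\asymp Kg_q(\eta). \tag{S8}
$$

Put $\Lambda=K^2g_p(\eta)$ and $Q(\delta)=Q_\eta(\beta-\delta)$. Relabelling the iid covariates, we may assume that $\pi_S$ is the identity.

For a pair $e=\{s,t\}$ with a fixed orientation, write $z_e=z_s-z_t$, $x_e=x_s-x_t$ and $\varrho_e=\varrho(s,t)$. Then $Q(\delta)=\sum_e\phi_{\eta^2}(z_e+\delta x_e)$. Taking variances and covariances in a single coordinate, define

$$
A_e=\eta^2+\operatorname{Var}z_e\asymp\varrho_e^2,\qquad c_{ef}=\operatorname{Cov}(z_e,z_f),\qquad\iota_{ef}=\operatorname{Cov}(x_e,x_f),
$$

$$
\Delta_{ef}=A_eA_f-c_{ef}^2,\qquad\gamma_{ef}=c_{ef}^2/(A_eA_f).
$$

For $e=\{s,t\}$ and $f=\{s',t'\}$, Lemma S2(a) gives

$$
\frac{\Delta_{ef}}{A_f}\ge\eta^2+\operatorname{Var}\big(W(t)\mid W(s),W(s'),W(t')\big)\gtrsim\min\{\varrho(t,s),\varrho(t,s'),\varrho(t,t')\}^2. \tag{S9}
$$

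The same bound holds with $s$ and $t$ exchanged.

**Step 1: Mean and covariance.** Let $A_e(\delta)=A_e+2\delta^2$. Then $\mathbb EQ(\delta)=\sum_e(2\pi A_e(\delta))^{-B/2}$. For small $\kappa$, differentiation and (S8) give

$$
\mathbb EQ'(0)=0,\qquad\mathbb EQ''(\delta)\le-c\Lambda\quad\text{for }|\delta|\le\kappa\eta. \tag{S10}
$$

Put $\Delta_{ef}(\delta,\delta')=A_e(\delta)A_f(\delta')-(c_{ef}+\iota_{ef}\delta\delta')^2$. Gaussian integration shows that $\operatorname{Cov}(Q'(\delta),Q'(\delta'))=(2\pi)^{-B}\sum_{e,f}\mathcal K_{ef}$, where

$$
\mathcal K_{ef}=\partial_\delta\partial_{\delta'}\Big[\Delta_{ef}(\delta,\delta')^{-B/2}-\big(A_e(\delta)A_f(\delta')\big)^{-B/2}\Big].
$$

We bound this expression for complex $|\delta|,|\delta'|\le2\kappa\eta$. On this polydisc, both $\Delta_{ef}(\delta,\delta')$ and $A_e(\delta)A_f(\delta')$ differ from their values at the origin by at most $C\kappa^2\eta^2\max(A_e,A_f)$. By (S9), this is at most $\Delta_{ef}/2$ for small $\kappa$. In particular, $\mathcal K_{ef}$ is analytic there.

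**Step 2: Overlapping pairs.** Let $e=\{s,t\}$ and $f=\{s,t'\}$, allowing $t=t'$. Let $x$ and $y$ be the smallest and largest of $\varrho(s,t)$, $\varrho(s,t')$ and $\varrho(t,t')$. One of $\varrho_e,\varrho_f$ is at least $y/2$, so (S9) gives $\Delta_{ef}\gtrsim x^2y^2$.

The first derivatives of $\Delta_{ef}(\delta,\delta')$ and of $A_e(\delta)A_f(\delta')$ are $O(\eta y^2)$, and their mixed second derivatives are $O(y^2)$. Since $\eta\le x$,

$$
|\mathcal K_{ef}|\lesssim y^2(xy)^{-B-2}+\eta^2y^4(xy)^{-B-4}\lesssim x^{-p}y^{-B}.
$$

The shortest and longest sides of a triangle share a vertex. By (S8), overlapping pairs therefore contribute $\lesssim K^3g_p(\eta)g_B(\eta)=\Lambda^2r(\eta)^2$ in total.

**Step 3: Disjoint pairs.** Here $\iota_{ef}=0$, and the bracket defining $\mathcal K_{ef}$ equals

$$
\frac B2\int_0^{c_{ef}^2}\big(A_e(\delta)A_f(\delta')-v\big)^{-B/2-1}dv .
$$

The mixed derivative of the integrand is $O\big(|\delta\delta'|A_eA_f(A_eA_f-v)^{-B/2-3}\big)$. Hence

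$$
|\mathcal K_{ef}|\lesssim|\delta\delta'|\,S_{ef},\qquad S_{ef}=(\varrho_e\varrho_f)^{-p}\,\gamma_{ef}\,(1-\gamma_{ef})^{-B/2-2}.
$$

We claim that $\sum S_{ef}=o(\Lambda^2)$ as $\eta\to0$, uniformly in $m$ and $\tau$. Note that $g_p(\eta)\to\infty$, because $p\ge D$. Let $a=\max_{s\in e}\min_{s'\in f}\varrho(s,s')$. By (S9),

$$
1-\gamma_{ef}\gtrsim\min\{1,a^2/\varrho_e^2\}.
$$

First suppose $a<\varrho_e/4$. Then the two ends of $e$ lie within $a$ of different ends of $f$, and $\varrho_f\ge\varrho_e/2$. For dyadic multiples $x\le y\le C$ of $\eta$, there are $\lesssim K^4y^Dx^{2D}$ such pairs with $a\in[x,2x)$ and $\varrho_e\in[y,2y)$. Each has $S_{ef}\lesssim y^{-2p}(y/x)^{B+4}$. Using $B\ge1$ and $D>1$, their total is at most a constant times

$$
K^4\sum_{x\le y}x^{2(D-p)}(x/y)^By^D\lesssim K^4\sum_xx^{2(D-p)+1}\lesssim K^4g_p(\eta)g_{p-1}(\eta)=o(\Lambda^2).
$$

The remaining pairs have $1-\gamma_{ef}\gtrsim1$. They contribute $\lesssim\Lambda^2\,\mathbb E\gamma_{ef}$, where $e=(s,t)$ and $f=(s',t')$ are drawn independently with weights proportional to $\varrho^{-p}$. Fix $0<4\zeta'<\zeta<1$. By (S8):

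- the probability that $|s-t|>\zeta'$ or $|s'-t'|>\zeta'$ is at most $C_{\zeta'}/g_p(\eta)$;
- the probability that $|s-s'|\le\zeta$ is $\lesssim\zeta^d+1/K\le\zeta^d+\eta^D$.

Outside these events, smoothness of $k$ away from the origin gives $|c_{ef}|\le C_\zeta|s-t||s'-t'|$, and hence $\gamma_{ef}\le C'_\zeta\,\zeta'^{\,4-4\nu}$. Letting $\eta$, then $\zeta'$, then $\zeta$ tend to zero proves the claim.

**Step 4: Uniform concavity.** On the polydisc we have shown that

$$
\Big|\sum_{e,f}\mathcal K_{ef}\Big|\lesssim\Lambda^2\big(r(\eta)^2+o(1)|\delta\delta'|\big).
$$

At the origin this gives $\mathbb EQ'(0)^2\lesssim\Lambda^2r(\eta)^2$. By (S7), $r(\eta)^2/\eta^2\lesssim\eta$. Cauchy's estimates therefore give, for real $|\delta|\le\kappa\eta$,

$$
\operatorname{Var}Q''(\delta)+\eta^2\operatorname{Var}Q'''(\delta)=o(\Lambda^2).
$$

Writing $Q''(\delta)=Q''(0)+\int_0^\delta Q'''$, we obtain $\mathbb E\sup_{|\delta|\le\kappa\eta}|Q''-\mathbb EQ''|=o(\Lambda)$.

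By (S10), with probability $1-o(1)$ we have $Q''\le-c\Lambda/2$ on the whole interval. On that event, $Q(\delta)\ge Q(0)$ implies $|\delta|\le4|Q'(0)|/(c\Lambda)$. Chebyshev's inequality completes the proof. $\square$

**Proposition 4.** *For every $\alpha\in(0,1)$, if $|\beta|\ge C_\alpha\beta_*$, then $\pi_X$ can be recovered exactly with probability at least $1-\alpha$, in $O(K^4)$ operations.*

*Proof.* We give one procedure for each entry in the minimum defining $\beta_*$.

Suppose $|\beta|\ge C_\alpha K^{2/B}\sqrt{\log K}$. By union bounds, with probability at least $1-\alpha$ the $2K$ points $\pm x_t$ are $c_\alpha K^{-2/B}$-separated and $\max_t|z_t|\le C'_\alpha\sqrt{\log K}$. For large $C_\alpha$, the unique point among the $\pm\beta x_t$ nearest to $y_i$ is then $\beta x_{\pi_X(i)}$. Expanding the squared distances shows that $(\operatorname{sign}\beta,\pi_X)$ uniquely maximizes $\varsigma\sum_iy_i\cdot x_{\pi(i)}$ over signs $\varsigma$ and permutations $\pi$. Two linear assignment problems find it.

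Suppose instead that $B\ge2$ and $|\beta|\ge C_\alpha hK^{4/(B-1)}\sqrt{\log K}$. With probability at least $1-\alpha/2$, all neighbouring sites satisfy $|z_s-z_t|\le w$, where $w=C'_\alpha h\sqrt{\log K}$. Say that $\{i,i'\}$ *matches* $\{j,j'\}$ if $y_i-y_{i'}$ lies within $w$ of the line spanned by $x_j-x_{j'}$. Every pair of labels from neighbouring sites then matches its image under $\pi_X$.

If $\{j,j'\}\ne\pi_X\{i,i'\}$, one of $x_{\pi_X(i)},x_{\pi_X(i')}$ is independent of all the other variables involved. A match then has probability $\lesssim(w/|\beta|)^{B-1}$. For large $C_\alpha$, a union bound over $K^4$ choices excludes all false matches with probability at least $1-\alpha/2$.

A permutation that fixes every edge of a connected graph on at least three vertices is the identity. Hence the list of matches determines $\pi_X$. $\square$

### S1.2 Proof of Theorem 1

Take $\pi_X$ to be the identity and $\pi_S$ uniformly random. Let $\bar p$ be the shuffled density of $Z$, and let $P_\beta$ be the law of the data. Given $X$, the responses have density $\bar p(\cdot-\beta X)$. Since $X$ has identity covariance,

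$$
\mathrm{TV}(P_\beta,P_{\beta'})^2\le\int\big(\sqrt{dP_\beta}-\sqrt{dP_{\beta'}}\big)^2
\le(\beta-\beta')^2\,\mathbb E\int(X\cdot\nabla\sqrt{\bar p})^2=\frac{(\beta-\beta')^2}4\,\mathcal J(Z).
$$

Choose $N\ge3$ points $\beta_1,\dots,\beta_N$ in the given interval, spaced $3r(h)/N^2$ apart. The events $E_j=\{|\hat\beta-\beta_j|\le r(h)/N^2\}$ are disjoint. By Proposition 2,

$$
\frac1N\sum_jP_{\beta_j}(E_j)\le\frac1N+\max_j\mathrm{TV}(P_{\beta_1},P_{\beta_j})\le\frac CN .
$$

So for some $j$ and some fixed $\pi_S$, the event $E_j$ has probability at most $C/N$ under $\beta_j$. Take $N$ large, depending only on $\alpha$, and apply Lemma S1. $\square$

### S1.3 Proof of Theorem 2

By Proposition 4, it suffices to treat known $\pi_X$. The OLS error is $\sum_ix_i\cdot z_{\pi_S(i)}/\sum_i|x_i|^2$, whose numerator has variance at most $2n$. Thus $|\hat\beta_0-\beta|\le Lr(1)$ with probability tending to one as $L\to\infty$, uniformly in $m$ and $\tau$. If $B<D-2$ or $h>h_\alpha$, then $r(1)\le C_\alpha r(h)$ and we are done.

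Otherwise, put $\eta_0=1$. We have $K\ge h_\alpha^{-D}$ and

$$
h=\eta_3\le\eta_2\le\eta_1\le h_\alpha^{1/3}.
$$

By (S7), $r(\eta_{j-1})\lesssim\eta_jK^{-1/(6D)}$ for $j=1,2,3$.

Choose $L$ large and then $h_\alpha$ small. With probability as close to one as desired, the OLS bound holds together with the conclusion of Proposition 3 at $\eta_1,\eta_2,\eta_3$. The choice of $h_\alpha$ also ensures $Lr(\eta_{j-1})\le\kappa\eta_j/2$.

By induction, the $j$th search window contains $\beta$ and lies within $\kappa\eta_j$ of it. Hence $|\hat\beta_j-\beta|\le Lr(\eta_j)$. Taking $j=3$ and applying Lemma S1 proves the theorem. $\square$

### S1.4 Proof of Theorem 3

Reveal $\beta$, $\pi_X$ and the means $M_{\sigma^2}$ from Proposition 2. Use the notation of Proposition 1, in units where $\sigma=1$. By (S2) and (S1), the expected number of correct labels is at most

$$
\int\!\!\int\max_tp_t(z)q_t\,dz\le\int\mathbb E\max_{t\in A}\frac{p_t(z)}{a_t}\,dz
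\le\int\Big(\sum_t\frac{p_t(z)^2}{a_t}\Big)^{1/2}dz\lesssim\int\tilde\lambda^{1/2}.
$$

In the original units, the last integral is $\sigma^{-B/2}\int\big(\sum_t\phi_{2\sigma^2}(z-M_{\sigma^2}(t))\big)^{1/2}dz$. The sum has expectation $K\phi_{u_1+\sigma^2}(z)$. By Jensen's inequality, the expected fraction of correct labels is $\lesssim(Kh^B)^{-1/2}$. Markov's inequality and Lemma S1 finish the proof. $\square$

### S1.5 Supporting Lemmas

Write $H^{\pm}$ for the Sobolev spaces $H^{\pm(\nu+d/2)}(\mathbb R^d)$.

**Lemma S1.** *For every $\alpha>0$ there is $\alpha'>0$ such that $\mathbb P_0(E)\le\alpha'$ implies $\mathbb P(E)\le\alpha$. This holds for every event $E$ determined by $\mathbf W|_{[0,1]^d}$ and by independent variables that have the same law under both measures.*

*Proof.* Choose smooth cutoffs $\chi_j$ with disjoint compact supports, with $\chi_j=1$ on the $j$th cube. Multiplication by $\chi_j$ is bounded on $H^-$. So for finitely supported signed measures $\mu$ on the union of the cubes,

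$$
\|\mu\|_{H^-}^2\asymp\sum_j\|\chi_j\mu\|_{H^-}^2 .
$$

By Lemma S4, the covariance kernels under $\mathbb P$ and $\mathbb P_0$ dominate each other up to constants. Their difference is the restriction of $\sum_{i\ne j}\chi_i(s)\chi_j(t)k(s-t)$. This function is smooth and compactly supported, so it lies in $H^+\otimes H^+$.

By Lemma S6, the two laws of $\mathbf W|_{[0,1]^d}$ are equivalent. Their likelihood ratio is a single integrable variable that does not depend on $m$ or $\tau$, and the claim follows. $\square$

Part (a) of the next lemma is the standard local nondeterminism property (cf. Pitt, 1978).

**Lemma S2.**

*(a) For $0<x\le\sqrt d$, we have $\operatorname{Var}(W(t)\mid W(s):|s-t|\ge x)\gtrsim x^{2\nu}$.*

*(b) There are $\sigma\ge\tau$ with $\sigma\asymp h$, and correlation matrices $\Gamma_u$ with $\|\Gamma_u\|\lesssim Ku^{D/2}$, such that one coordinate of $(z_t)_{t\in T}$ has covariance*

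$$
\sigma^2I+\int_{\sigma^2}^{1+\tau^2}\Gamma_u\,du .
$$

*Proof.* (a) Let $\mu$ be a unit mass at $t$ minus any finite combination of masses at distance at least $x$ from $t$. Let $\psi$ be a fixed smooth bump, rescaled to radius $x$ around $t$, with $\psi(t)=1$. Then

$$
1=\int\psi\,d\mu\le\|\psi\|_{H^+}\|\mu\|_{H^-}\lesssim x^{-\nu}\|\mu\|_{H^-}.
$$

Now apply Lemma S4.

(b) Let $y_\theta$ be the $\theta$-quantile of the Gamma$(\nu)$ law, so that $y_\theta\lesssim\theta^{1/\nu}$ for $\theta\le1/2$. By (2), $W|_T$ has covariance $\int_0^1R_\theta\,d\theta$, where $R_\theta(s,t)=e^{-|s-t|^2/(4\ell_0^2y_\theta)}$ is a correlation matrix. Its row sums are at most

$$
\min\{K,(1+Cm\sqrt{y_\theta})^d\}\lesssim1+K\theta^{D/2}.
$$

Take $\theta_0=c_0m^{-2\nu}$ with $c_0$ small. For $\theta\le\theta_0$ the row sums are at most $3/2$, so $I/2\preceq R_\theta\preceq3I/2$. Set $\sigma^2=\tau^2+\theta_0/2$ and

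$$
\Gamma_u=
\begin{cases}
\dfrac2{\theta_0}\displaystyle\int_0^{\theta_0}R_\theta\,d\theta-I,&\sigma^2\le u\le\tau^2+\theta_0,\\[2ex]
R_{u-\tau^2},&\tau^2+\theta_0<u<1+\tau^2.
\end{cases}
$$

These are correlation matrices with the required integral. The norm bound follows because $Ku^{D/2}\gtrsim1$ for $u\ge\sigma^2$. $\square$

The last lemma adapts the classical first-entrance argument for planar Brownian motion. For related sojourn-time arguments in the critical dimension, see Talagrand (1998) and Hakiki, Lee and Xiao (2026).

**Lemma S3.** *Let $\Xi$ be one plus the $C^{\nu/2}([0,1]^d)$ norm of $\mathbf W$. Let $\mathcal V(x)$ be the volume of the $x$-neighbourhood of $\mathbf W([0,1]^d)$. Then $\Xi$ has moments of all orders. If $B=D$, then $\mathbb E\mathcal V(x)\lesssim1/\log(1/x)$ for $0<x\le1/2$.*

*Proof.* The first claim follows from Kolmogorov's continuity theorem.

Put $L=\log(1/x)$. Let $\mathcal G$ be an $x^{4/\nu}$-net of the cube with $|\mathcal G|\lesssim x^{-4D}$. The event $\{\Xi>1/x\}$ contributes $O(x)$ to $\mathbb E\mathcal V(x)$. Off this event, the neighbourhood is covered by the balls of radius $2x$ around the points $\mathbf W(s)$, $s\in\mathcal G$.

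Order $\mathcal G$ lexicographically, and let $\mathcal F_s$ be generated by the values of $\mathbf W$ at $s$ and at earlier points. Define

$$
\mathcal C=\{t:x^{1/\nu}\le|t|\le1,\ t_1\ge|t|/2\}.
$$

The measure $|t|^{-d}dt$ gives $\mathcal C$ mass $\asymp L$. Let $\omega$ be its normalization, and put

$$
\mu_s(t)=|t|^{-\nu}\,\mathbb E[\mathbf W(s+t)-\mathbf W(s)\mid\mathcal F_s],\qquad\Theta_s=\int|\mu_s|^2\,d\omega .
$$

Then $\mathbb E\Theta_s\lesssim1$.

We next show that $\Theta_s$ is rarely large. Let $a=\min(\nu,1-\nu)/2$. By Lemma S4, the increments of $W$ from $s$ to $s+t$ and from $s$ to $s+t'$ have covariance bounded in absolute value by a constant times

$$
\int_0^\infty\min(1,y|t|)\min(1,y|t'|)\,y^{-2\nu-1}dy\lesssim|t|^{\nu+a}|t'|^{\nu-a}.
$$

Here we used $\min(1,y|t|)\le(y|t|)^{\nu+a}$, and the same bound holds with $t$ and $t'$ exchanged. By Schur's test, the normalized increments have a covariance operator on $L^2(\omega)$ of norm $\lesssim1/L$. That operator dominates the covariance of $\mu_s$. Lemma S5 therefore gives a constant $C_1$ with

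$$
\mathbb P_0(\Theta_s>C_1)\le x^{4D}.
$$

Call $s$ *good* if $\Theta_s\le C_1$. The balls around the other points have expected total volume $O(x^B)$.

For the good points, let $N(z)=\int_{[-1,2]^d}\phi_{x^2}(z-\mathbf W(t))\,dt$, so that $\int N=3^d$. Let $E_s(z)\in\mathcal F_s$ be the event that $s$ is the first good point with $|\mathbf W(s)-z|\le2x$.

For $t\in\mathcal C$, the point $s+t$ is at distance at least $|t|/2$ from $s$ and from all earlier points. By Lemma S2(a), each coordinate of $\mathbf W(s+t)$ has conditional variance $\asymp|t|^{2\nu}$ given $\mathcal F_s$. Since $\nu B=d$ and $x\le|t|^\nu$, on $E_s(z)$ we have

$$
\mathbb E[N(z)\mid\mathcal F_s]\gtrsim\int_{\mathcal C}|t|^{-d}e^{-C|\mu_s(t)|^2}dt\gtrsim Le^{-C\Theta_s}\gtrsim L,
$$

by Jensen's inequality. The events $E_s(z)$ are disjoint, so $\mathbb P_0(\bigcup_sE_s(z))\lesssim\mathbb EN(z)/L$. Integrating over $z$ bounds the expected volume covered by the good balls by $C/L$. $\square$

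### S1.6 Known Technical Lemmas

**Lemma S4** (Stein, 1999). *The kernel (2) is smooth away from the origin, and its spectral density at frequency $\xi$ is $\asymp(1+|\xi|^2)^{-\nu-d/2}$. Consequently, its reproducing kernel Hilbert space is $H^+$ with an equivalent norm, and $\operatorname{Var}\int W\,d\mu\asymp\|\mu\|_{H^-}^2$. On bounded sets, $\operatorname{Var}(W(s)-W(t))\asymp|s-t|^{2\nu}$.*

**Lemma S5** (Dudley and Borell–TIS inequalities; Adler and Taylor, 2007). *Let $G$ be a centred, separable, almost surely bounded Gaussian process with variances at most $v$. Let $N(x)$ be the covering numbers of its index set in the canonical metric. Then, for $y>0$,*

$$
\mathbb E\sup G\le C\int_0^{2\sqrt v}\sqrt{\log N(x)}\,dx,\qquad
\mathbb P(\sup G>\mathbb E\sup G+y)\le e^{-y^2/(2v)}.
$$

*The second bound applies to the norm of a centred Gaussian vector in a separable Hilbert space, with $v$ the norm of its covariance operator.*

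**Lemma S6** (Feldman–Hájek criterion; Kallianpur and Oodaira, 1963). *Centred Gaussian laws with continuous covariance kernels $k_0,k_1$ on a compact subset of $\mathbb R^d$ are equivalent if $ck_0\preceq k_1\preceq Ck_0$ for some $c,C>0$ and $k_1-k_0\in\mathcal H(k_0)\otimes\mathcal H(k_0)$. Here $\mathcal H(k_0)$ is the reproducing kernel Hilbert space of $k_0$.*
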